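# Knowledge Distillation with Laplace Teachers: Bias Cancellation and a Capacity Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A Laplace teacher is built from a trained network and its curvature, without any new data. We ask what it can teach that the network itself cannot. The answer is a correction of the network's own bias. For every regular softmax network, distilling the Laplace teacher into the same architecture subtracts exactly the first-order bias of maximum likelihood. For a softmax layer, the effect is due entirely to the approximation: the exact posterior and its variational approximations, with the same flat prior, leave the student unchanged.

The cancellation survives in high dimension. With $d$ parameters and $n$ samples, linear functionals of the student are asymptotically normal, centered and efficient when $n\gg d^{4/3}$, whereas the original network needs $n\gg d^2$. Both exponents are sharp. For logistic regression with Gaussian inputs, we also compute the effect on generalization throughout $\sqrt n\ll d\ll n$. There the Laplace teacher is always closer to the Bayes class probabilities than the deterministic one. Yet it helps a student with $m$ parameters only while $\lambda d<4m/\tau$, where $\lambda$ is the distillation weight and $\tau\in(0,1)$ is explicit.

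## 1 Introduction

In knowledge distillation (KD), a student is fitted to the class probabilities of a teacher (Hinton et al., 2015). Morad, Shlezinger and Eldar (2026) model these probabilities as the Bayes class probabilities (BCPs) plus zero-mean noise. They show that less noise gives tighter convergence of stochastic gradient descent (SGD), and they recommend Bayesian teachers on these grounds. One of their proposals is to convert a trained network into a Bayesian teacher by the Laplace approximation.

This proposal contains a puzzle. In their Table 1, every Laplace teacher is less accurate than the network it came from, but its student is better in eleven of twelve cases. The conversion uses no new data. Zero-mean noise affects the fluctuations of SGD but cannot move the minimizer of the student's risk, so their analysis does not say where the conversion sends the student. We therefore ask: *what does a student learn from the Laplace approximation itself?*

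**Contributions.** We show that the student learns a bias correction, and we determine when this helps.

1. For any regular network, distillation with weight $\lambda$ removes a fraction $\lambda$ of the first-order bias of maximum likelihood (Theorem 1).
2. For a softmax layer, the cancellation holds in growing dimension, for deterministic designs and with no lower bound on the BCPs (Theorem 2). It lowers the sample size needed for centered, efficient estimation from $d^2$ to $d^{4/3}$, with no logarithmic factor (Corollary 1). Neither exponent can be improved (Theorem 3).
3. For Gaussian inputs, we obtain the leading term of the change in generalization error, and hence the best $\lambda$ (Theorem 4). A teacher that is closer to the BCPs can make the student's excess risk larger by an unbounded factor, even when the student can represent the BCPs exactly.

## 2 Related Works

**Statistical Accounts of KD.** Menon et al. (2021) and Morad et al. (2026) attribute the benefit of a teacher to variance reduction. Xie, Schmidt and Duchi (2026) prove that, in generalized linear models, distillation from a deterministic teacher has the same limit as direct training and only improves the optimization. We study a change in the limit itself. Large teachers have been observed to hurt small students (Cho and Hariharan, 2019), which is usually attributed to a lack of student capacity. In Theorem 4 the student is well specified.

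**Laplace Predictions and Their Projections.** Laplace averaging moderates overconfident predictions (MacKay, 1992; Kristiadi et al., 2020). Clarté et al. (2023) study its calibration in high dimension. Komaki (1996) expands Bayesian predictive distributions around plug-in ones, and Okudo and Komaki (2021) project them onto finite-dimensional families. Theorem 1 is a short calculation in that tradition, although we have not seen the resulting identity stated.

**Bias Reduction.** The first-order bias of maximum likelihood is due to Cox and Snell (1968). Firth (1993) removes it in exponential families by adding half the log-determinant of the information to the log-likelihood. Our proof shows that Laplace labels supply the gradient of this term.

In growing dimension, maximum likelihood meets a barrier at $n\asymp d^2$ (Portnoy, 1988), and logistic coefficients are inflated (Sur and Candès, 2019). Lin et al. (2024) prove that the jackknife restores centered normality for $n\gg d^{3/2}$, up to logarithms, for a broad class of estimators that includes logistic regression. For linear functionals of a softmax layer, Corollary 1 improves on this exponent. The exponent $4/3$ is known for modified likelihoods and bias reduction in stratified models (Sartori, 2003; Lunardon, 2018). Theorem 2 concerns a different estimator and requires no strata. Iterated corrections go further in other models (Koltchinskii and Zhilova, 2021), and we claim no optimality among all estimators.

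## 3 Analysis of Learning from Laplace Teachers

We first identify teachers that leave the student unchanged. We then treat Laplace teachers with a student of the same size, and finally with a smaller student. All proofs are in Appendix B.

### 3.1 Preliminaries

**Learning Framework.** The data are inputs $x_1,\dots,x_n$ with one-hot labels $y_i\in\{0,1\}^K$. A network $\phi_\theta$, $\theta\in\mathbb R^d$, outputs softmax probabilities. With $\ell$ the cross-entropy, let
$$L(\theta)=\sum_i\ell(\phi_\theta(x_i),y_i),\qquad \hat\theta=\arg\min L .$$
The population cross-entropy is denoted by $R$.

**Teachers and Students.** A distribution $Q$ over weights defines the teacher $\Phi(x)=\mathbb E_{\theta\sim Q}\,\phi_\theta(x)$. The *deterministic teacher* uses the point mass at $\hat\theta$. The *Laplace teacher* uses
$$Q=\mathcal N\big(\hat\theta,\ \nabla^2L(\hat\theta)^{-1}\big).$$
For a fixed $\lambda\in[0,1]$, the student minimizes the usual KD objective:
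$$\tilde\theta_\lambda=\arg\min_\theta\sum_i\ell\big(\phi_\theta(x_i),\,(1-\lambda)y_i+\lambda\Phi(x_i)\big).\tag{1}$$

**Assumptions & Definitions.** We always assume AS1, together with either AS2 or AS3.

*AS1 (Expressiveness).* Given the inputs, the labels are independent, and their BCPs are $\phi_{\theta^*}$ for some $\theta^*$.

*AS2 (Regular network).* The network is fixed, and the inputs are i.i.d. in a compact set. The logits and their first three $\theta$-derivatives are jointly continuous in $(\theta,x)$. Minimization is over a compact set in which $\theta^*$ is an interior point and the only minimizer of $R$. The Fisher information $\mathcal I=\nabla^2R(\theta^*)$ is invertible.

*AS3 (Softmax layer).* We have $[\phi_\theta(x)]_k\propto\exp\langle\theta,\psi_k(x)\rangle$ for given features $\psi_k$, and $F=\nabla^2L(\theta^*)$ is invertible.

Under AS3, $F$ does not depend on the labels. The inputs are deterministic unless stated otherwise, and $d$, $K$, $\theta^*$ and the features may all vary with $n$.

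**Definition 1 (Leverage, score and bias).** Under AS3, let $p_{ik}=[\phi_{\theta^*}(x_i)]_k$ and $a_{ik}=F^{-1/2}\big(\psi_k(x_i)-\sum_lp_{il}\psi_l(x_i)\big)$. Set
$$\eta=\max_{i,k}\|a_{ik}\|^2,\qquad \xi=\sum_{i,k}y_{ik}a_{ik},\qquad b=-\frac12\sum_{i,k}p_{ik}\|a_{ik}\|^2a_{ik}.$$

The score $\xi$ has mean zero and identity covariance. The leverage satisfies $\eta\ge d/n$, and it has this order for balanced designs. The vector $b$ is the Cox–Snell bias in units of standard errors, and $\|b\|\le\frac12\sqrt{\eta d}$ by Lemma 3.

*AS4 (No dominant samples).* We have $\eta\log^2(nK)\to0$ and
$$\Delta:=\max_{i,k}|\langle a_{ik},b\rangle|+\Big(\eta\sum_{i,k}p_{ik}\langle a_{ik},b\rangle^4\Big)^{1/2}\to0 .$$

The second condition prevents the bias from concentrating on a few training logits. Since $\Delta\le\eta\sqrt d+\eta^2d$, it holds for every design with $\eta^2d\to0$. Corollary 1 verifies it well beyond that range for random inputs.

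### 3.2 Supervision with Exact and Variational Posteriors

**Proposition 1.** *Let AS3 hold and let $\hat\theta$ exist. The objective in (1) equals*
$$L(\theta)-\lambda\langle\theta,\mathbb E_Q\nabla L\rangle.\tag{2}$$
*Moreover, $\mathbb E_Q\nabla L=0$ in each of the following cases:*

- *$Q$ is the point mass at $\hat\theta$;*
- *$Q\propto e^{-L}$ is the exact flat-prior posterior;*
- *$Q$ minimizes the variational objective $\mathbb E_QL-\mathrm{Entropy}(Q)$ over a family of Gaussians closed under translation.*

The first case is the one treated by Xie et al. (2026). The other two rest on classical identities (Diaconis and Ylvisaker, 1979; Opper and Archambeau, 2009). All three teachers give the same student as one-hot labels. Any effect of the Laplace teacher thus comes from its error as an approximation of the posterior.

### 3.3 Supervision with Laplace Teachers

From here on, $\tilde\theta_\lambda$ is the student of the Laplace teacher.

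**General Networks.** Let $l$ be the log-likelihood of one sample, with subscripts denoting derivatives at $\theta^*$. Let $\mathcal I^{rs}$ be the entries of $\mathcal I^{-1}$. The first-order bias of $\hat\theta$ (Cox and Snell, 1968) is $\beta/n$, where
$$\beta_r=\sum_{s,t,u}\mathcal I^{rs}\mathcal I^{tu}\,\mathbb E\big[l_{st}l_u+\tfrac12l_{stu}\big].$$

**Theorem 1.** *Under AS1 and AS2,*
$$\tilde\theta_\lambda=\hat\theta-\lambda\beta/n+o_P(1/n).$$

Full distillation therefore subtracts the first-order bias, whatever the architecture or parametrization. It does so without computing a third derivative.

**Growing Dimension.** In fixed dimension the bias is smaller than a standard error. When $d\gg\sqrt n$ it can be arbitrarily many standard errors, and cancelling it changes the limiting distribution.

**Theorem 2.** *Let AS1, AS3 and AS4 hold, and suppose that $\rho:=\sqrt{\eta^3d}\to0$. Then $\hat\theta=\tilde\theta_0$ and $\tilde\theta_\lambda$ exist with probability tending to one. There are centered random vectors $W,W'$ with covariances at most $C\eta I$, for a universal $C$, such that*
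$$F^{1/2}(\tilde\theta_\lambda-\theta^*)=\xi+(1-\lambda)b+W+o_P(\sqrt{\eta d}),\tag{3}$$
$$F^{1/2}(\tilde\theta_1-\theta^*)=\xi+W'+O_P(\rho),\tag{4}$$
*with remainders measured in Euclidean norm. For every deterministic sequence $u\neq0$,*
$$\frac{\langle u,\tilde\theta_1-\theta^*\rangle}{\sqrt{u^\top F^{-1}u}}\ \Rightarrow\ \mathcal N(0,1).\tag{5}$$
*The same limit holds with $\nabla^2L(\hat\theta)$ in place of $F$.*

Taking $u=\psi_k(x)-\psi_l(x)$ shows that the student's log-odds at any test input are asymptotically centered and attain the Cramér–Rao variance. The Laplace error bars become valid confidence intervals once they are centered at the student.

**Corollary 1.** *Let AS1 and AS3 hold with i.i.d. inputs and $K\le n$. Suppose that, for a constant $M$:*

- *$\mathbb E\max_k\langle u,\psi_k(x)\rangle^4\le M$ for all unit vectors $u$;*
- *with probability tending to one, $\max_{i,k}\|\psi_k(x_i)\|^2\le Md$ and $F\succeq(n/M)I$.*

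*Then (5) holds whenever $n/d^{4/3}\to\infty$.*

These conditions cover logistic regression with standard Gaussian inputs, bounded $\|\theta^*\|$ and $d\ge\log n$. For the deterministic network, (3) gives the limit (5) when $n\gg d^2$. The next result shows that both thresholds are sharp.

**Theorem 3.** *Consider binary logistic regression in which each of the $d$ coordinate vectors occurs $N$ times as an input, with BCP $1/3$. Then $n=dN$ and $\eta=2d/n$. Let $u=(1,\dots,1)$ and $N\to\infty$.*

1. *If $d=N$, so that $n=d^2$, the ratio in (5) with $\hat\theta$ in place of $\tilde\theta_1$ tends to $\mathcal N(-\sqrt2/4,\,1)$.*
2. *If $d=N^3$, so that $n=d^{4/3}$, the ratio in (5) tends to $\mathcal N(-5\sqrt2/16,\,1)$.*

*AS4 holds in both cases.*

### 3.4 Supervision of Smaller Students

Less bias need not mean less risk, and students are usually smaller than their teachers. We address both points in binary logistic regression.

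Let the inputs be i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Let the BCP be $\sigma(\langle\theta^*,x\rangle)$, where $\sigma$ is the sigmoid and $B^2=\theta^{*\top}\Sigma\theta^*>0$ is fixed. The teacher uses all $d$ parameters. The student minimizes (1) over a deterministic $m$-dimensional subspace containing $\theta^*$. By Proposition 1, $\tilde\theta_0$ is also the student of the deterministic teacher. For $G\sim\mathcal N(0,1)$, define
$$w_0=\mathbb E\,\sigma'(BG),\qquad w_2=\mathbb E\,G^2\sigma'(BG),\qquad \tau=1-w_2/w_0 .$$
Since $\sigma'(BG)$ decreases in $|G|$, we have $0<\tau<1$. As $B\to\infty$, $w_0\asymp B^{-1}$ and $w_2\asymp B^{-3}$, so $\tau\to1$.

**Theorem 4.** *Suppose that $d/n\to0$, $d^2/n\to\infty$ and $1\le m\le d$. There is a constant $C_B>0$ such that the Laplace teacher satisfies*
$$R(\Phi)-R(\hat\theta)=-C_B\frac{d^2}{n^2}+o_P\Big(\frac{d^2}{n^2}\Big).\tag{6}$$
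*Its student satisfies*
$$R(\tilde\theta_\lambda)-R(\tilde\theta_0)=-\frac{\tau}{8B^2w_2}\cdot\frac{\lambda d\,(4m-\tau\lambda d)}{n^2}+o_P\Big(\frac{d^2}{n^2}\Big).\tag{7}$$
*For comparison, $R(\tilde\theta_0)-R(\theta^*)=O_P(m/n)$.*

By (6), the Laplace conversion always brings the teacher closer to the BCPs in Kullback–Leibler divergence. By (7), its effect on the student changes sign at $\lambda d=4m/\tau$. The reason is that the teacher shrinks the logits by the amount suited to a model with $d$ parameters, which is too much for a far smaller model. If $\lambda>0$ and $d^2\gg mn$, this multiplies the student's excess risk by a factor tending to infinity.

The theorem places no condition on how slowly $d/n$ vanishes. A diagonal argument therefore extends it to small fixed ratios. For each $\epsilon>0$ there is $\kappa_0>0$ such that, if $d/n\to\kappa\in(0,\kappa_0)$, the remainders in (6) and (7) are eventually at most $\epsilon\kappa^2$ with probability at least $1-\epsilon$.

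## 4 Guidelines for Using Laplace Teachers

**Students of the Teacher's Size.** Full distillation, $\lambda=1$, is the weight that cancels the bias. In the model of Theorem 4 it also lowers the risk at every signal strength.

**Smaller Students.** The leading term of (7) is minimized at
$$\lambda^*=\min\Big\{1,\ \frac{2m}{\tau d}\Big\}.$$
Morad et al. (2026) leave the choice of $\lambda$ open, and this formula settles it for the present model. When $m/d$ is bounded below, the choice $\lambda=\min\{1,2m/d\}$ helps without knowledge of $B$. Full distillation helps for every $B$ if the teacher is at most four times as large as the student. Since $\tau\to1$, the factor four cannot be increased.

**Selecting a Teacher.** Held-out log-loss is not a sufficient criterion. It prefers the Laplace teacher throughout the range of Theorem 4, including the cases in which that teacher harms the student.

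## 5 Conclusion

The error of the Laplace approximation acts on a distilled student as a bias correction. For a softmax layer of the teacher's size, it gives centered and efficient estimates as soon as $n\gg d^{4/3}$. The size of the correction is set by the teacher's dimension, so it must be reduced for a much smaller student.

## Appendix A: Basic Facts and Auxiliary Lemmas

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and square brackets for tensor contraction. We use two published facts.

- **(F1)** (Pinelis, 1994, Theorem 4.1.) Let $Y_i$ be independent centered Euclidean vectors with $\|Y_i\|\le t$ and $\sum_i\mathbb E\|Y_i\|^2\le t^2$. Then $\|\sum_iY_i\|_{L^r}\le Crt$ for all $r\ge2$.
- **(F2)** (Vershynin, 2012, Corollary 5.35 and Remark 5.40.) A standard Gaussian $j\times d$ matrix has norm at most $\sqrt j+\sqrt d+t$ with probability at least $1-2e^{-t^2/2}$. For $n\ge d$ i.i.d. vectors of bounded sub-Gaussian norm, the empirical second-moment matrix is within $O_P(\sqrt{d/n})$ of its mean.

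**Whitened Coordinates.** For the rest of this appendix, AS3 holds and $\eta\log^2(nK)$ is sufficiently small. Constants $C$ are universal. Put $\delta=F^{1/2}(\theta-\theta^*)$. Up to a constant, $L=A(\delta)-\langle\xi,\delta\rangle$, where
$$A(\delta)=\sum_i\log\sum_kp_{ik}e^{\langle a_{ik},\delta\rangle}.$$
Let $g=\nabla A$, $H=\nabla^2A$ and $J=\frac12\log\det H$, so that $g(0)=0$ and $H(0)=I$. Define
$$|u|_r=\Big(\sum_{i,k}p_{ik}|\langle a_{ik},u\rangle|^r\Big)^{1/r},\qquad |u|_\infty=\max_{i,k}|\langle a_{ik},u\rangle|,\qquad \mathcal K=\{\delta:|\delta|_\infty\le1\}.$$
Then $|u|_2=\|u\|$ and $|u|_\infty\le\sqrt\eta\|u\|$.

The class probabilities $\pi_{ik}$ at $\delta$ satisfy $e^{-2|\delta|_\infty}\le\pi_{ik}/p_{ik}\le e^{2|\delta|_\infty}$. A variance is a minimum of mean squares, so
$$e^{-2|\delta|_\infty}I\preceq H(\delta)\preceq e^{2|\delta|_\infty}I.\tag{8}$$

The first lemma shows that $J$ obeys the same derivative bounds as $A$, with an extra factor $\eta$.

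**Lemma 1.** *Let $r_1,\dots,r_q$ be finite positive exponents with $\sum_j1/r_j=1$. Then*
$$|D^qA(\delta)[u_1,\dots,u_q]|\le Ce^{2|\delta|_\infty}\prod_j|u_j|_{r_j}\qquad(2\le q\le5),\tag{9}$$
$$|D^qJ(\delta)[u_1,\dots,u_q]|\le C\eta\prod_j|u_j|_{r_j}\qquad(q=2,3,\ \delta\in\mathcal K).\tag{10}$$

*Proof.* For a sample $i$, let $f_j(k)=\langle a_{ik},u_j\rangle$. The $i$th summand of $D^qA$ is the joint cumulant of $f_1,\dots,f_q$ under $\pi_i$. By the moment–cumulant formula and Hölder's inequality, its absolute value is at most
$$C\prod_j\|f_j\|_{L^{r_j}(\pi_i)}\le Ce^{2|\delta|_\infty}\prod_j\|f_j\|_{L^{r_j}(p_i)}.$$
Hölder's inequality in $i$ gives (9).

For a nonempty $E\subseteq\{1,\dots,q\}$, let $H_E$ be the derivative of $H$ in the directions $(u_j)_{j\in E}$, and let $1/r_E=\sum_{j\in E}1/r_j$. The $i$th summand of $v^\top H_Ev$ is the joint cumulant of $h,h,(f_j)_{j\in E}$, where $h(k)=\langle a_{ik},v\rangle$. Expand it in moments, take absolute values, and replace $\pi_i$ by $p_i$ at the cost of a constant. When the two copies of $h$ lie in different blocks, use
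$$\mathbb E|hf'|\;\mathbb E|hf''|\le\tfrac12\big(\mathbb E[h^2|f'|]\,\mathbb E|f''|+\mathbb E[h^2|f''|]\,\mathbb E|f'|\big),$$
which follows from Cauchy–Schwarz. This gives
$$|v^\top H_Ev|\le C\sum_{i,k}p_{ik}\langle a_{ik},v\rangle^2\,\Gamma_{ik},\qquad \Gamma_{ik}=\prod_{j\in E}\big(|f_j(k)|+\|f_j\|_{L^{r_j}(p_i)}\big).$$

For a unit vector $v$, the weights $p_{ik}\langle a_{ik},v\rangle^2$ sum to one. Apply Jensen's inequality and sum over an orthonormal eigenbasis of $H_E$. The Schatten $r_E$-norm of $H_E$ is then at most
$$C\Big(\sum_{i,k}p_{ik}\|a_{ik}\|^2\Gamma_{ik}^{r_E}\Big)^{1/r_E}\le C\eta^{1/r_E}\prod_{j\in E}|u_j|_{r_j}.$$
Finally, $D^qJ$ is a fixed linear combination of traces $\operatorname{tr}(H^{-1}H_{E_1}\cdots H^{-1}H_{E_s})$ over ordered partitions of $\{1,\dots,q\}$. Hölder's inequality for Schatten norms and (8) give (10). ∎

**Lemma 2.**

*(a) If $|\delta_0|_\infty\le\frac12$ and $\|g(\delta_0)-v\|<e^{-2}/(2\sqrt\eta)$, then $g(\delta)=v$ has a unique solution, and $\|\delta-\delta_0\|\le e^2\|g(\delta_0)-v\|$.*

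*(b) Let $s(\delta)=\mathbb Eg(\delta+Z)-g(\delta)$ with $Z\sim\mathcal N(0,H(\delta)^{-1})$. Then $\|s(\delta)-\nabla J(\delta)\|\le C\rho$ on $\mathcal K$.*

*Proof.* (a) The ball of radius $1/(2\sqrt\eta)$ around $\delta_0$ lies in $\mathcal K$. By (8), $\langle g(\delta)-v,\delta-\delta_0\rangle>0$ on its boundary. Hence the strictly convex function $A-\langle v,\cdot\rangle$ has a critical point inside the ball. Strong convexity gives the bound.

(b) Expand $g(\delta+Z)$ to third order. The odd terms have mean zero, and the quadratic term has mean $\frac12D^3A(\delta)[H(\delta)^{-1}]=\nabla J(\delta)$. By (9) with exponents $(2,8,8,8,8)$, the expected remainder has norm at most $C\,\mathbb E\big[e^{2|Z|_\infty}|Z|_8^4\big]$. We have
$$\mathbb E|Z|_8^8\le C\sum_{i,k}p_{ik}\|a_{ik}\|^8\le C\eta^3d .$$
With $r=\eta^{-1/2}$, we also have $\mathbb Ee^{4|Z|_\infty}\le(2nKe^{Cr^2\eta})^{4/r}\le C$. Cauchy–Schwarz completes the proof. ∎

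Next let $V_i=\sum_ky_{ik}a_{ik}$ and $\Sigma_i=\mathbb EV_iV_i^\top$. Then $\xi=\sum_iV_i$, $\sum_i\Sigma_i=I$ and $\operatorname{tr}\Sigma_i\le\eta$. The tensors $T=D^3A(0)$ and $U=D^4A(0)$ are the third and fourth cumulants of $\xi$. In particular,
$$\nabla J(0)=\tfrac12T[I]=-b.$$
With sym denoting the average over permutations of indices, define the centered Appell tensors
$$P_1=\xi,\qquad P_2=\xi^{\otimes2}-I,\qquad P_3=\xi^{\otimes3}-3\operatorname{sym}(I\otimes\xi)-T .$$

**Lemma 3.** *For every matrix $M$ and vector $u$,*
$$\|T[M]\|\le\sqrt\eta\|M\|_F,\quad \|T[u]\|_F\le\sqrt\eta\|u\|,\quad \|U[u]\|_F\le4\eta\|u\|,\quad \|U[I]\|\le3\eta.\tag{11}$$
*For every tensor $S$ of order $q\le3$ and every $r\ge2$,*
$$\|\langle S,P_q\rangle\|_{L^r}\le(Cr)^q\|S\|_F.\tag{12}$$

*Proof.* For random scalars $c_i$, Cauchy–Schwarz gives $\|\sum_i\mathbb E[c_iV_i]\|^2\le\sum_i\mathbb Ec_i^2$. We make two choices of $c_i$.

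- The choice $c_i=V_i^\top MV_i$ produces $T[M]$, and $\sum_i\mathbb Ec_i^2\le\eta\sum_i\mathbb E\|MV_i\|^2=\eta\|M\|_F^2$.
- For symmetric $S$, the choice $c_i=S[V_i,V_i,V_i]-3S[V_i,\Sigma_i]$ produces $U[S]$. Here $|c_i|\le4\eta\|S[V_i]\|_F$, so $\sum_i\mathbb Ec_i^2\le16\eta^2\|S\|_F^2$.

These bounds and duality give the first three inequalities in (11). The fourth follows from
$$U[I]=\sum_i\big(\mathbb E\|V_i\|^2V_iV_i^\top-\Sigma_i\operatorname{tr}\Sigma_i-2\Sigma_i^2\big).$$

For (12), set $V_i'=V_i^{\otimes2}-\Sigma_i$ and $V_i''=V_i^{\otimes3}-3\operatorname{sym}(\Sigma_i\otimes V_i)-\mathbb EV_i^{\otimes3}$. With all sums over distinct indices,
$$P_2=\sum V_i\otimes V_j+\sum V_i',\qquad P_3=\sum V_i\otimes V_j\otimes V_l+3\operatorname{sym}\sum V_i'\otimes V_j+\sum V_i''.$$
Each of the families $(V_i)$, $(V_i')$ and $(V_i'')$ is independent, centered and bounded by $C$. By the bounds on $\sum_i\mathbb Ec_i^2$, its covariances sum to at most $CI$. Thus (F1) gives $\|\Gamma Y\|_{L^r}\le Cr\|\Gamma\|_F$ for every linear map $\Gamma$ and every partial sum $Y$ of one of these families.

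Consider a sum over $j$ distinct indices. Assign each sample independently and uniformly to one of $j$ groups. The sum equals $j^j$ times the average, over assignments, of a tensor product of $j$ partial sums, one over each group. For a given assignment these partial sums are independent. Apply the preceding bound to them one at a time, conditionally on the remaining ones. Minkowski's inequality then gives (12). ∎

## Appendix B: Detailed Proofs

### B.1 Proof of Proposition 1

For probability vectors $t_i$, the total cross-entropy is
$$\sum_i\log\sum_ke^{\langle\theta,\psi_k(x_i)\rangle}-\Big\langle\theta,\sum_{i,k}t_{ik}\psi_k(x_i)\Big\rangle.$$
Since $\sum_{i,k}(\Phi_k(x_i)-y_{ik})\psi_k(x_i)=\mathbb E_Q\nabla L$, this gives (2).

For the point mass, $\nabla L(\hat\theta)=0$. For the posterior, $L$ is strictly convex and has a minimizer, so it grows at least linearly. Its gradient is bounded, and hence $\int\nabla e^{-L}=0$. For the variational teacher, translating $Q$ preserves its entropy, so stationarity in the mean gives $\mathbb E_Q\nabla L=0$. ∎

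### B.2 Proof of Theorem 1

By the uniform law of large numbers, $\hat\theta\to\theta^*$ and $\nabla^2L(\hat\theta)/n\to\mathcal I$ in probability. Let $Z$ be the Laplace perturbation, and expand $\phi_{\hat\theta+Z}$ to second order on the symmetric event $\|Z\|\le n^{-1/4}$. The complement has probability $o(1/n)$, and $0\le\phi\le1$. Uniformly in $x$,
$$\Phi_k(x)=[\phi_{\hat\theta}(x)]_k+\frac1{2n}\operatorname{tr}\big(\mathcal I^{-1}\nabla^2[\phi_{\theta^*}(x)]_k\big)+o_P(1/n).$$

We have $\nabla L(\hat\theta)=0$ and $\sum_k\phi_k\nabla\log\phi_k=0$. The objective (1), divided by $n$, therefore has gradient $-v/n+o_P(1/n)$ at $\hat\theta$, where
$$v_s=\frac\lambda2\,\mathbb E_x\sum_k\partial_s\log\phi_k\,\operatorname{tr}(\mathcal I^{-1}\nabla^2\phi_k)=\frac\lambda2\sum_{t,u}\mathcal I^{tu}\,\mathbb E\big[l_s(l_{tu}+l_tl_u)\big].$$
This normalized objective and its Hessian converge uniformly to $R$ and $\nabla^2R$. Thus $\tilde\theta_\lambda\to\theta^*$ and $\tilde\theta_\lambda-\hat\theta=\mathcal I^{-1}v/n+o_P(1/n)$.

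Differentiating $\mathbb E_\theta\, l_s(\theta)=0$ twice gives
$$\mathbb E\big[l_{stu}+l_{st}l_u+l_{su}l_t+l_s(l_{tu}+l_tl_u)\big]=0 .$$
Contracting with $\mathcal I^{tu}$ shows that $\mathcal I^{-1}v=-\lambda\beta$. ∎

### B.3 Proof of Theorem 2

By (2), the teacher and student equations in whitened coordinates are
$$g(\hat\delta)=\xi,\qquad g(\tilde\delta_\lambda)=\xi+\lambda s(\hat\delta).\tag{13}$$
We construct approximate solutions and apply Lemma 2(a).

**Step 1: the terms of the expansion.** Let $\Lambda=\nabla^2J(0)$, so that $\|\Lambda\|\le C\eta$ by (10). Define
$$\delta_1=\xi,\qquad \delta_2=-\tfrac12T[P_2],\qquad \delta_3'=-T[\xi,\delta_2]-\tfrac16U[\xi,\xi,\xi]+\Lambda\xi,\qquad \delta_3=\delta_3'-\mathbb E\delta_3'.$$
Fix a unit vector $u$, and let $S_{\alpha\beta\gamma}=\sum_\nu T[u]_{\alpha\nu}T_{\nu\beta\gamma}$. By (11), $\|S\|_F\le\eta$ and $\|T[T[u]]\|\le\eta$. The definition of $P_3$ gives
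$$-\langle u,T[\xi,\delta_2]\rangle=\tfrac12\langle S,P_3+T\rangle+\langle T[T[u]],\xi\rangle,$$
$$U[u,\xi,\xi,\xi]=\langle U[u],P_3+T\rangle+3\langle U[I]u,\xi\rangle .$$
Hence $\langle u,\delta_3'\rangle=\langle S',P_3+T\rangle+\langle v,\xi\rangle$ with $\|S'\|_F+\|v\|\le C\eta$. Since $\|T\|_F\le\sqrt{\eta d}$, Lemma 3 yields
$$\|\mathbb E\delta_3'\|\le C\rho,\qquad \|\langle u,\delta_j\rangle\|_{L^r}\le(Cr)^j\eta^{(j-1)/2}\quad(j=1,2,3).\tag{14}$$

Apply (14) in the directions $a_{ik}$. For fixed $r\ge2$, use $\sum p_{ik}\|a_{ik}\|^r\le\eta^{r/2-1}d$. For the maximum, take $r=\log(nK)$ and use AS4. We obtain
$$|\delta_j|_r=O_P\big(\eta^{j/2}(d/\eta)^{1/r}\big),\qquad |\delta_j|_\infty=o_P(1).\tag{15}$$
By (9) with exponents $(2,2q,\dots,2q)$, for $2\le q\le4$ and uniformly over $\delta\in\mathcal K$,
$$\|D^qg(\delta)[\delta_{j_1},\dots,\delta_{j_q}]\|=O_P\big(\eta^{(j_1+\dots+j_q-1)/2}\sqrt d\big).$$
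Terms with $j_1+\dots+j_q=3$ are thus $O_P(\eta\sqrt d)$, and higher terms are $O_P(\rho)$. Since $\delta_2+\frac12T[\xi,\xi]=-b$, Taylor expansion at zero gives
$$g(\delta_1+\delta_2)=\xi-b+O_P(\eta\sqrt d),\tag{16}$$
$$g(\delta_1+\delta_2+\delta_3)=\xi-b+\Lambda\xi+O_P(\rho).\tag{17}$$

**Step 2: the teacher.** For $t\in[0,1]$, let $\delta^t=\delta_1+\delta_2+tb$. By (15) and AS4, $|\delta^t|_\infty=o_P(1)$ uniformly in $t$. Expand $H(\xi)$ at zero, and then compare $H(\delta^t)$ with $H(\xi)$. By (9),
$$\|(H(\delta^t)-I)b\|\le\|T[\xi,b]\|+C\big(|\xi|_8^2+|\delta_2|_4+|b|_4\big)|b|_4 .$$
Here $\mathbb E\|T[\xi,b]\|^2=\|T[b]\|_F^2\le\eta^2d$, and $|\xi|_8^2+|\delta_2|_4=O_P(\sqrt\rho)$ by (15). Integrating in $t$ and using (16), we get
$$g(\delta^t)=\xi-(1-t)b+O_P(\epsilon_n),\qquad \epsilon_n:=\eta\sqrt d+|b|_4^2.\tag{18}$$

We have $\sqrt\eta\,\epsilon_n\le\rho+\Delta\to0$. We also have $|b|_4^2\le|b|_\infty\|b\|$, so $\epsilon_n=o(\sqrt{\eta d})$. Lemma 2(a) at $t=1$ now shows that $\hat\delta$ exists with probability tending to one, and that $\hat\delta=\delta^1+O_P(\epsilon_n)$. In particular,
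$$|\hat\delta|_\infty=o_P(1),\qquad\|\hat\delta-\xi\|=O_P(\sqrt{\eta d}).$$

**Step 3: the Laplace labels.** Apply (10) with exponents $(2,2)$ and $(2,4,4)$:
$$\|\nabla J(\hat\delta)-\nabla J(\xi)\|\le C\eta\|\hat\delta-\xi\|,\qquad \|\nabla J(\xi)+b-\Lambda\xi\|\le C\eta|\xi|_4^2 .$$
Both right-hand sides are $O_P(\rho)$. By Lemma 2(b),
$$s(\hat\delta)=-b+\Lambda\xi+O_P(\rho).\tag{19}$$

**Step 4: the student.** Since $\|\Lambda\xi\|=O_P(\eta\sqrt d)$, (18) and (19) show that $\delta^{1-\lambda}$ solves the student equation in (13) up to $O_P(\epsilon_n)$. Lemma 2(a) gives existence and (3), with $W=\delta_2$. For $\lambda=1$, (17) and (19) show that $\delta_1+\delta_2+\delta_3$ solves it up to $O_P(\rho)$. This gives (4) with $W'=\delta_2+\delta_3$. The covariance bounds follow from (14).

For a unit vector $v$, the summands of $\langle v,\xi\rangle$ are bounded by $\sqrt\eta\to0$. Lindeberg's theorem, with $v\propto F^{-1/2}u$, proves (5). Finally, $\|H(\hat\delta)-I\|=o_P(1)$ by (8), so $F$ may be replaced by $\nabla^2L(\hat\theta)$. ∎

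### B.4 Proof of Corollary 1

Constants may now depend on $M$. On the stated event, $\eta\le Cd/n=o(n^{-1/4})$. Hence $\rho\to0$ and $\eta\log^2(nK)\to0$, and it remains to bound $\Delta$.

Let $T^{(i)}$ and $F_{-i}$ be $T$ and $F$ without their $i$th summands. Put $M_i=(I-\Sigma_i)^{-1}$, $c_i=M_iT^{(i)}[M_i]$ and $s_{jk}=F^{1/2}a_{jk}$. The vector
$$\gamma_i:=F^{-1/2}c_i=F_{-i}^{-1}\sum_{j\ne i}\sum_kp_{jk}\,(s_{jk}^\top F_{-i}^{-1}s_{jk})\,s_{jk}$$
does not depend on $x_i$. We set it to zero if $F_{-i}$ is singular.

The first bound in (11) also holds for $T^{(i)}$. Moreover, $\|M_i-I\|_F\le2\eta$ and $\|T[I]-T^{(i)}[I]\|\le\eta^{3/2}$. Therefore $(I-\Sigma_i)c_i=-2b+O(\eta^{3/2})$. Since $|\langle a_{ik},\Sigma_ic_i\rangle|\le\eta\max_l|\langle a_{il},c_i\rangle|$, it follows that
$$\|\gamma_i\|\le Cd/n,\qquad \max_k|\langle a_{ik},b\rangle|\le\max_k|\langle s_{ik},\gamma_i\rangle|+C\eta^2 .$$

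Independence and the fourth-moment condition give
$$\mathbb E\Big[\max_k\langle s_{ik},\gamma_i\rangle^4\,\mathbf 1\{\|\gamma_i\|\le Cd/n\}\Big]\le C'(d/n)^4.$$
Thus $\sum_i\max_k\langle a_{ik},b\rangle^4=O_P(d^4/n^3)=o_P(1)$, and so $\Delta=o_P(1)$. Now apply Theorem 2 conditionally on the inputs. ∎

### B.5 Proof of Theorem 3

Here $|b|_\infty=O(1/N)$ and $\sqrt\eta\,|b|_4^2=O(\sqrt d/N^2)$, so AS4 holds.

The coordinates decouple. Let $\hat p$ be the empirical frequency in one coordinate. Restrict to the event $|\hat p-\frac13|\le\frac16$, and set that coordinate's error to zero otherwise. By Hoeffding's inequality, this changes some coordinate with probability at most $2de^{-N/18}\to0$.

Write $w(p)=p(1-p)$, $c(p)=1-2p$ and $h(p)=\log\frac p{1-p}$. The teacher's coordinate is $h(\hat p)$, and its Laplace variance is $1/(Nw(\hat p))$. Since $\sigma''=wc$ and $\sigma''''=wc(1-12w)$, the soft label is
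$$\Phi=\hat p+\frac{c}{2N}+\frac{c(1-12w)}{8wN^2}+O(N^{-3}),$$
with $c$ and $w$ evaluated at $\hat p$. Using $c^2=1-4w$, the student's coordinate is
$$h(\Phi)=h(\hat p)+\frac{h_1(\hat p)}N-\frac{2h_1(\hat p)}{N^2}+O(N^{-3}),\qquad h_1=\frac c{2w}.$$

The second, third and fourth central moments of $\hat p$ are $w/N$, $wc/N^2$ and $3w^2/N^2+O(N^{-3})$. Taylor expansion at $p=1/3$ gives
$$\mathbb Eh(\hat p)-h(p)=-\frac3{4N}-\frac{33}{16N^2}+o(N^{-2}),\qquad \mathbb Eh_1(\hat p)=\frac34+\frac{21}{8N}+o(N^{-1}).$$
The student's bias is therefore
$$\Big(-\frac{33}{16}+\frac{21}8-\frac32\Big)N^{-2}+o(N^{-2})=-\frac{15}{16}N^{-2}+o(N^{-2}).$$

For both estimators, the coordinate errors are i.i.d., with variance $(1+o(1))/(Nw)$ and third absolute central moment $O(N^{-3/2})$. The ratio in (5) is $\sqrt{Nw/d}$ times their sum, with $w=2/9$. Lyapunov's theorem gives both limits. ∎

### B.6 Proof of Theorem 4

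All estimators are equivariant under linear changes of coordinates, so take $\Sigma=I$ and $\theta^*=Be_1$. Constants may depend on $B$. Let $P$ be the orthogonal projection onto the student's subspace, and let $\mathbb E_n$ be the sample average. Put $\kappa=d/n$, $\mu=m/n$, $z=\langle\theta^*,x\rangle$ and $\hat z=\langle\hat\theta,x\rangle$. In this proof only, we use the normalized quantities
$$g(\theta)=\mathbb E_n\big(\sigma(\langle\theta,x\rangle)-\sigma(z)\big)x,\qquad H=\nabla g,\qquad H_*=H(\theta^*),$$
$$F=\mathbb EH_*=\operatorname{diag}(w_2,w_0,\dots,w_0),\qquad \zeta=\mathbb E_n(y-\sigma(z))x,\qquad s=\mathbb E_n(\Phi(x)-\sigma(\hat z))x .$$
Then $g(\hat\theta)=\zeta$ and $Pg(\tilde\theta_\lambda)=P(\zeta+\lambda s)$, and $F$ commutes with $P$. Gaussian integration by parts gives
$$\mathbb E\sigma'''(z)=-\frac{\tau w_0}{B^2},\qquad \mathbb E\sigma''(z)x=-\frac{\tau w_0}{B^2}\theta^*,\qquad \mathbb Ez\sigma''(z)=-\tau w_0.\tag{20}$$

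With probability tending to one, $\|\mathbb E_nxx^\top\|\le2$. Since $d\gg\log n$, we also have $\|x_i\|^2=(1+o_P(1))d$ and $x_{i1}^2=o_P(d)$ uniformly in $i$. For any scalars $c_i$, duality then gives
$$\|\mathbb E_ncx\|^2\le2\,\mathbb E_nc^2,\qquad\|\mathbb E_ncxx^\top\|_F^2\le Cd\,\mathbb E_nc^2.\tag{21}$$

**Step 1: a uniform law of large numbers.** For bounded Lipschitz $\chi$ and any $\epsilon_n\to0$,
$$\sup_{\|\theta-\theta^*\|\le\epsilon_n}\big\|\mathbb E_n\chi(\langle\theta,x\rangle)xx^\top-\mathbb E\chi(z)xx^\top\big\|=o_P(1).\tag{22}$$
At $\theta^*$ the deviation is $O_P(\sqrt\kappa)$, by (F2) applied to the positive and negative parts of $\chi$. For any other $\theta$ in the ball, at most $2\epsilon_nn$ samples have $|\langle\theta-\theta^*,x\rangle|>\sqrt{\epsilon_n}$. The remaining samples change the matrix by $O(\sqrt{\epsilon_n})$. There are $e^{o(n)}$ sets of at most $2\epsilon_nn$ samples. By (F2) and a union bound, $\|\sum x_ix_i^\top\|=o_P(n)$ uniformly over these sets. This proves (22).

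**Step 2: first-order behavior.** By (22), $H=F+o_P(1)$ on the ball of radius $\kappa^{1/4}$, while $\|\zeta\|=O_P(\sqrt\kappa)$. The argument of Lemma 2(a) shows that $\hat\theta$ and $\tilde\theta_0$ exist with probability tending to one, and that
$$\hat\theta-\theta^*=F^{-1}\zeta+o_P(\sqrt\kappa),\qquad\|\tilde\theta_0-\theta^*\|=O_P(\|P\zeta\|)=O_P(\sqrt\mu).$$
The second bound gives the last claim of the theorem.

The Laplace logit variances $v_i=x_i^\top H(\hat\theta)^{-1}x_i/n$ equal $(1+o_P(1))\kappa/w_0$ uniformly in $i$. Since $\sigma''''$ is bounded, (20) and (21) give
$$s=\tfrac12\mathbb E_nv\sigma''(\hat z)x+O_P(\kappa^2)=-\frac{\tau\kappa}{2B^2}\theta^*+o_P(\kappa).\tag{23}$$
Thus $\tilde\theta_\lambda$ also exists in the ball. Let $D=\tilde\theta_\lambda-\tilde\theta_0$, and let $\bar H$ be the average of $H$ on the segment between these two points. Then $P\bar HD=\lambda Ps$, so
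$$D=-\varepsilon\theta^*+o_P(\kappa),\qquad\varepsilon:=\frac{\lambda\tau\kappa}{2B^2w_2}.\tag{24}$$
Consequently,
$$R(\tilde\theta_\lambda)-R(\tilde\theta_0)=\langle\nabla R(\tilde\theta_0),D\rangle+\tfrac12\varepsilon^2B^2w_2+o_P(\kappa^2).\tag{25}$$
The gradient here can have order $\sqrt\kappa$, so (24) alone does not determine the inner product. Steps 3 to 5 compute it.

**Step 3: the linear part of the student's error.** Let $u$ be the vector in the student's subspace with $PH_*u=P\zeta$. Given the inputs, $u$ is a centered linear function of the labels. By Hoeffding's inequality, $\langle a,u\rangle$ is sub-Gaussian with variance proxy $C\|a\|^2/n$ whenever $a$ depends only on the inputs. Since $n^{-1/2}=o(\kappa)$, for such $a$ and each fixed $j$,
$$\langle a,u\rangle=o_P(\kappa\|a\|),\qquad\mathbb E_n|\langle x,u\rangle|^j=O_P(\kappa^{j/2}).\tag{26}$$

Given the pairs $(y_i,z_i)$, the last $d-1$ coordinates of $\zeta$ are independent Gaussians with variance $(w_0+o_P(1))/n$. The first coordinate is $O_P(n^{-1/2})$. As $u=F^{-1}P\zeta+o_P(\sqrt\kappa)$,
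$$\|u\|^2=\mu/w_0+o_P(\kappa),\qquad\langle u,\hat\theta-\theta^*\rangle=\mu/w_0+o_P(\kappa).\tag{27}$$

Let $t=\mathbb E_n\sigma''(z)\langle x,u\rangle^2x$, and let $\bar t$ be the corresponding population average with $u$ held fixed. Both have norm $O_P(\kappa)$. The matrix $\mathbb E\chi(z)xx^\top$ differs from $\mathbb E\chi(z)\,I$ only in its first diagonal entry. Hence (22) with $\chi(z)=z\sigma''(z)$, together with (20), (26) and (27), gives
$$\langle t,\theta^*\rangle=-\tau\mu+o_P(\kappa),\qquad\langle\bar t,\theta^*\rangle=-\tau\mu+o_P(\kappa).\tag{28}$$
By (21) and (26), $g(\theta^*+u)=H_*u+\frac12t+O_P(\kappa^{3/2})$. Therefore
$$\tilde\theta_0-\theta^*=u-\tfrac12F^{-1}Pt+o_P(\kappa),\qquad\nabla R(\tilde\theta_0)=Fu+\tfrac12(\bar t-Pt)+o_P(\kappa).\tag{29}$$

By (24) and (28), $\langle\bar t-Pt,D\rangle=o_P(\kappa^2)$. Also, $\|(F-H_*)u\|=O_P(\kappa)$, and $\langle(F-H_*)u,\theta^*\rangle=o_P(\kappa)$ by (26). It follows that $\langle\nabla R(\tilde\theta_0),D\rangle=\langle H_*u,D\rangle+o_P(\kappa^2)$. Using $P\bar HD=\lambda Ps$, we obtain
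$$\langle\nabla R(\tilde\theta_0),D\rangle=\lambda\langle u,s\rangle-\langle(\bar H-H_*)u,D\rangle+o_P(\kappa^2).\tag{30}$$

**Step 4: the second term of (30).** Points on the segment have the form $\theta=\theta^*+u+e$, with $\|e\|=O_P(\kappa)$ uniformly. We have $(H(\theta^*+u)-H_*)u=t+O_P(\kappa^{3/2})$. Split the samples according to whether $|\langle x,u\rangle|\le\kappa^{1/4}$. By (21) and (26),
$$\begin{aligned}\|(H(\theta)-H(\theta^*+u))u\|^2&\le C\,\mathbb E_n\min\{1,\langle x,e\rangle^2\}\langle x,u\rangle^2\\&\le C\kappa^{1/2}\|e\|^2+C\kappa^{-3/2}\mathbb E_n\langle x,u\rangle^8=O_P(\kappa^{5/2}).\end{aligned}$$
Thus $(\bar H-H_*)u=t+o_P(\kappa)$. By (24) and (28),
$$\langle(\bar H-H_*)u,D\rangle=\varepsilon\tau\mu+o_P(\kappa^2).\tag{31}$$

**Step 5: the first term of (30).** Let $M=\mathbb E_n\sigma''(z)\langle x,u\rangle xx^\top$ and $\hat H=H(\hat\theta)$. By (23), up to $O_P(\kappa^{5/2})$,
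$$\langle u,s\rangle=\frac{\operatorname{tr}(H_*^{-1}M)}{2n}+\frac{\operatorname{tr}\big((\hat H^{-1}-H_*^{-1})M\big)}{2n}+\frac12\mathbb E_nv\big(\sigma''(\hat z)-\sigma''(z)\big)\langle x,u\rangle .$$

The first term is $\langle a,u\rangle$ for a vector $a$ that depends only on the inputs and has norm $O_P(\kappa)$. By (26), it is $o_P(\kappa^2)$.

For the second term, (21) gives $\|\hat H^{-1}-H_*^{-1}\|_F=O_P(\sqrt{d\kappa})$. The tensor $\mathbb E\sigma''(z)x^{\otimes3}$ has $O(d)$ nonzero entries, all bounded. Its empirical version therefore has squared Frobenius norm $O_P(d+d^3/n)$. Since $u$ has conditional covariance at most $CI/n$, we get $\|M\|_F^2=O_P(\kappa+d\kappa^2)$. The second term is thus $O_P(\kappa^2/\sqrt d+\kappa^{5/2})=o_P(\kappa^2)$.

In the third term, replacing $v$ by $\kappa/w_0$ costs $o_P(\kappa^2)$. By (22) with $\chi=\sigma'''$, the term equals
$$\frac{\kappa}{2w_0}\,\mathbb E\sigma'''(z)\,\langle u,\hat\theta-\theta^*\rangle+o_P(\kappa^2).$$
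With (20) and (27), we conclude that
$$\lambda\langle u,s\rangle=-\frac{\lambda\tau\kappa\mu}{2B^2w_0}+o_P(\kappa^2)=-\varepsilon(1-\tau)\mu+o_P(\kappa^2).\tag{32}$$

Combining (25) with (30)–(32), the change in risk is $-\varepsilon\mu+\frac12\varepsilon^2B^2w_2+o_P(\kappa^2)$. Substituting $\varepsilon$ proves (7).

**Step 6: the teacher's risk.** Let $c=1-2\sigma$, so that $\sigma''=\sigma'c$ and $\sigma'''=\sigma'c^2-2\sigma'^2$. Uniformly in $a\in\mathbb R$ and $v\ge0$,
$$\operatorname{logit}\mathbb E\sigma(a+\sqrt vG)=a+\tfrac12c(a)v+O(v^2).\tag{33}$$
For small $v$, this follows by Taylor expansion from $|\sigma''''(a+r)|\le Ce^{|r|}\sigma'(a)$. For $v$ bounded away from zero, the logit moves by at most $C(1+v)$, because $\log\sigma$ and $\log(1-\sigma)$ are 1-Lipschitz.

For a fresh input, $v(x)=x^\top\hat H^{-1}x/n$ has mean $\bar v=(1+o_P(1))\kappa/w_0$, standard deviation $O_P(\sqrt d/n)$ and $j$th moment $O_P(\kappa^j)$. Expand the loss in the logit using (33), and replace $v(x)$ by $\bar v$. The total error is $O_P(\kappa^{5/2}+\kappa/\sqrt n)=o_P(\kappa^2)$, so
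$$R(\Phi)-R(\hat\theta)=\frac{\bar v}2\,\mathbb E_x\big[(\sigma(\hat z)-\sigma(z))c(\hat z)\big]+\frac{\bar v^2}8\gamma+o_P(\kappa^2),\qquad\gamma:=\mathbb E\sigma'(z)c(z)^2 .$$
The integrand equals
$$\sigma''(z)(\hat z-z)+\big(\sigma'''-\tfrac12\sigma'c^2\big)(z)\,(\hat z-z)^2+O(|\hat z-z|^3).$$

Taking $m=d$ in (26)–(29) gives
$$\langle\theta^*,\hat\theta-\theta^*\rangle=\frac{\tau\kappa}{2w_2}+o_P(\kappa),\qquad\|\hat\theta-\theta^*\|^2=\frac{\kappa}{w_0}+o_P(\kappa).$$
Together with (20), this proves (6) with
$$C_B=\frac{\tau^2}{4B^2w_2}+\frac{\tau}{2B^2w_0}+\frac{\gamma}{8w_0^2}>0.\qquad∎$$

## Appendix C: Limitations

- Our teacher uses a flat prior, the full Hessian and the exact Gaussian average. The experiments of Morad et al. (2026) use a tuned Gaussian prior, a Kronecker-factored Hessian and a probit approximation. These change the correction, and we do not claim exact cancellation for them. Their deep variational teachers likewise fall outside Proposition 1.
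- Theorem 1 covers nonlinear networks only in the identifiable, fixed-dimensional case. The results in growing dimension concern a well-specified softmax layer with given features.
- Theorem 4 concerns cross-entropy with Gaussian inputs and two classes. It makes no claim about classification accuracy, and we report no experiments.
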